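\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\Cbf}{\mathbf{C}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Dev}{\boldsymbol{\Delta}}
\newcommand{\Dfrak}{\mathfrak{D}}
\newcommand{\Pfrak}{\mathfrak{P}}
\newcommand{\Qfrak}{\mathfrak{Q}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\GQ}{G_{\Qfrak}}
\newcommand{\KL}{KL(\Qfrak\|\Pfrak)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PR}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the PAC-Bayesian Bound on the Confusion Matrix by Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
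\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayes bound of Morvant, Ko\c{c}o and Ralaivola on the confusion matrix of the multiclass Gibbs classifier. The idea is to attach a random sign to each predicted label. The squared length of a row of the estimation error then becomes an average of squared deviations of scalar means, with terms in $[-1,1]$ whatever the number of classes. The only concentration tool needed is Hoeffding's lemma for one real variable: there is no matrix concentration inequality, covering argument or martingale. The same few lines give a stronger bound, which holds in Frobenius norm and as soon as each class has one training example.
\end{abstract}

\textbf{Keywords:} PAC-Bayes Bounds, Confusion Matrix, Multi-Class Classification, Random Signs, Hoeffding's Lemma

\section{Introduction}
\label{sec:intro}

PAC-Bayesian theory, which goes back to \citet{McAllester99}, studies predictors that are drawn at random from a family $\Fcal$. A \emph{prior} $\Pfrak$ on $\Fcal$ is fixed in advance, a \emph{posterior} $\Qfrak$ is chosen after seeing the sample, and the \emph{Gibbs classifier} labels each input with a fresh draw from $\Qfrak$. A PAC-Bayes theorem says that the empirical and true performances of this classifier are close for all posteriors at once, at a price that grows with the divergence of $\Qfrak$ from $\Pfrak$.

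With $Q$ classes, performance is naturally described by the \emph{confusion matrix}, which records how often each class is mistaken for each other class. \citet{Morvant12} bounded the operator norm of the difference between the empirical and true confusion matrices of the Gibbs classifier. Their proof dilates these matrices into self-adjoint ones, applies the matrix Hoeffding inequality of \citet{Tropp12}, and integrates the resulting tail bound. Their theorem is still in use: it is the starting point of the guarantees of \citet{Jin25} for robust fairness and of \citet{Zhu26} for long-tailed recognition.

Several other works deal with the same object. \citet{Machart12} obtain stability bounds from a matrix version of McDiarmid's inequality. \citet{Adams24} bound a different quantity, the Kullback-Leibler divergence between the empirical and true distributions of error types. The closest work, and the simplest earlier route to a bound of this kind that we know, is that of \citet[Theorem~2.10]{Li26}, on a soft variant of the confusion matrix. They condition on the class counts, prove a scalar PAC-Bayes bound for each bilinear form of the matrix, and take a union bound over all pairs of points in a net of the unit sphere.

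Our proof replaces the supremum over directions by an \emph{average}. The operator norm is at most the Frobenius norm, and the squared length of a row is the mean square of its inner product with a vector of random signs. Jensen's inequality moves this average out of an exponential at no cost, and a bounded scalar problem remains. The individual devices are classical. Lifting scalar inequalities to Euclidean norms by random averaging goes back to \citet{MZ39}, and the identity for random signs is the one behind the sketch of \citet{AMS99}. Linearizing a square with a Gaussian variable is a standard way to handle sub-Gaussian variables \citep{Hsu12,Wainwright19}, and the resulting scalar moment bound has been used in PAC-Bayes theory, for instance by \citet{Hellstrom20}. Our contribution is to observe that these devices suffice for the confusion matrix.

Sec.~\ref{sec:notations} fixes the notation and Sec.~\ref{sec:known} recalls the theorem of \citet{Morvant12}. Sec.~\ref{sec:bound} states the stronger bound that our argument gives, and Sec.~\ref{sec:proof} proves both. Sec.~\ref{sec:discussion} compares the proof with the earlier ones. The two textbook lemmas that we use are proved in the Appendix.

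\section{Setting and Notations}
\label{sec:notations}

\subsection{General Problem Setting}
\label{sec:setting}

Let $X\subseteq\R^d$, let $Y=\{1,\dots,Q\}$, and let $S=\{(\xbf_i,y_i)\}_{i=1}^m$ consist of $m$ independent draws from a distribution $\Dfrak$ on $X\times Y$. We write $m_p$ for the number of examples with label $p$, and $m_-=\min_p m_p$. Let $\Fcal$ be a family of classifiers $f:X\to Y$, with $(f,\xbf)\mapsto f(\xbf)$ measurable. For distributions $\Pfrak$ and $\Qfrak$ on $\Fcal$, we set $\KL=\E_{f\sim\Qfrak}\ln\frac{d\Qfrak}{d\Pfrak}(f)$, or $+\infty$ if the density does not exist.

\subsection{Conventions and Basics on Matrices}

For a real $Q\times Q$ matrix $\Mbf$, we denote by $\Mbf_p$ its $p$-th row, by $\|\Mbf\|$ its operator norm and by $\|\Mbf\|_F$ its Frobenius norm. The only fact about matrices that we need follows from the Cauchy-Schwarz inequality:
\begin{equation}
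\label{eq:frob}
\|\Mbf\|^2=\max_{\|\ubf\|_2=1}\sum_{p}\langle\Mbf_p,\ubf\rangle^2\ \leq\ \sum_p\|\Mbf_p\|_2^2=\|\Mbf\|_F^2.
\end{equation}

As in \citet{Morvant12}, we consider samples in which every class appears. The empirical and true confusion matrices $\Cbf_S^f$ and $\Cbf^f$ of a classifier $f$ have zero diagonal and, for $q\neq p$, entries
\[
(\Cbf^f_S)_{pq}=\frac{1}{m_p}\sum_{i:\,y_i=p}\I(f(\xbf_i)=q),
\qquad
(\Cbf^f)_{pq}=\PR_{(\xbf,y)\sim\Dfrak}\big(f(\xbf)=q\mid y=p\big),
\]
where $\I$ is the indicator function. Thus $\Cbf^f$ is the expectation of $\Cbf_S^f$ given the labels of $S$, whatever these labels are. The matrices of the Gibbs classifier $\GQ$ are $\Cbf_S^{\GQ}=\E_{f\sim\Qfrak}\Cbf_S^f$ and $\Cbf^{\GQ}=\E_{f\sim\Qfrak}\Cbf^f$. We abbreviate the estimation errors as
\[
\Dev^f=\Cbf_S^f-\Cbf^f,\qquad
\Dev^{\GQ}=\Cbf_S^{\GQ}-\Cbf^{\GQ}=\E_{f\sim\Qfrak}\Dev^f .
\]

\section{The Known Confusion PAC-Bayes Theorem}
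\label{sec:known}

The result that we reprove is the following.

\begin{theorem}[\citealp{Morvant12}, Theorem 2]
\label{theo:known}
Fix $\Dfrak$, $\Fcal$, a prior $\Pfrak$ on $\Fcal$ and $\delta\in(0,1]$, and assume $m_->8Q$. With probability at least $1-\delta$ over $S$, every posterior $\Qfrak$ on $\Fcal$ satisfies
\[
\|\Cbf_S^{\GQ}-\Cbf^{\GQ}\|\leq\sqrt{\frac{8Q}{m_--8Q}\left[\KL+\ln\frac{m_-}{4\delta}\right]}.
\]
\end{theorem}

The hypothesis $m_->8Q$ concerns the labels, which are random. We prove the statement conditionally on \emph{each} label sequence that satisfies it. By averaging over the labels, the statement then also holds conditionally on the event $\{m_->8Q\}$. Likewise, it holds unconditionally if the bound is read as $+\infty$ outside that event.

\section{A Sharper Multiclass PAC-Bayes Bound}
\label{sec:bound}

\subsection{Conditioning on the Labels}

From now on we fix a label sequence $(y_1,\dots,y_m)$ of positive probability with $m_-\geq1$. Probabilities over $S$, and the expectation $\E_S$, are conditional on this sequence. The counts $m_p$ are then constants, the inputs $\xbf_i$ are independent, and $\xbf_i$ has the law of $\xbf$ given $y=y_i$.

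\subsection{Main Result: a Class-Weighted Bound for the Gibbs Classifier}

Our argument controls the rows of the estimation error, each weighted by the size of its class.

\begin{theorem}
\label{theo:main}
Fix $\Dfrak$, $\Fcal$, a prior $\Pfrak$ on $\Fcal$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$, every posterior $\Qfrak$ on $\Fcal$ satisfies
\[
\sum_{p=1}^Q m_p\|\Dev_p^{\GQ}\|_2^2\ \leq\ 4\left[\KL+\ln\frac{2^{Q/2}}{\delta}\right].
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{cor}
\label{cor:norm}
On the same event, every posterior $\Qfrak$ satisfies
\[
\|\Cbf_S^{\GQ}-\Cbf^{\GQ}\|\leq\|\Cbf_S^{\GQ}-\Cbf^{\GQ}\|_F\leq\sqrt{\frac{4}{m_-}\left[\KL+\ln\frac{2^{Q/2}}{\delta}\right]}.
\]
\end{cor}
\begin{proof}
Use \eqref{eq:frob} and $m_p\geq m_-$.
\end{proof}

In contrast with Theorem~\ref{theo:known}, the number of classes is added to the divergence instead of multiplying it, and there is no $\ln m_-$ term. A bound of this shape for the operator norm already appears in \citet{Li26}, where the corresponding deviation term is $\sqrt{8[\KL+2Q\ln9+\ln(2/\delta)]/m_-}$.

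\section{Proof of Theorems \ref{theo:known} and \ref{theo:main}}
\label{sec:proof}

We bound an exponential moment for one row and one classifier, and then run the usual PAC-Bayes argument \citep{Seeger02,McAllester03}, as \citet{Morvant12} also do.

\subsection{Concentration Inequality for One Row}

\begin{lemma}
\label{lem:row}
For every $f\in\Fcal$ and $p\in Y$, we have
$\E_S\exp\big(\tfrac{m_p}{4}\|\Dev^f_p\|_2^2\big)\leq\sqrt2$.
\end{lemma}

\begin{proof}
For $i$ with $y_i=p$, let $\vbf_i\in\R^Q$ be the standard basis vector of index $f(\xbf_i)$ if $f(\xbf_i)\neq p$, and the zero vector otherwise. Then
\[
\ubf:=\sqrt{m_p}\,\Dev_p^f=\frac{1}{\sqrt{m_p}}\sum_{i:\,y_i=p}(\vbf_i-\E_S\vbf_i).
\]
For fixed signs $\sbf\in\{-1,1\}^Q$, the $m_p$ numbers $\langle\sbf,\vbf_i\rangle$ are independent and lie in $[-1,1]$. Hoeffding's lemma (Lemma~\ref{lem:hoeffding}), applied to each of them with parameter $t/\sqrt{m_p}$, gives
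\begin{equation}
\label{eq:scalar}
\E_S\,e^{t\langle\sbf,\ubf\rangle}\leq e^{t^2/2}\qquad\text{for all }t\in\R.
\end{equation}
Now let $\sbf$ be uniform on $\{-1,1\}^Q$ and let $g$ be a standard normal variable, independent of each other and of $S$. We have $\|\ubf\|_2^2=\E_{\sbf}\langle\sbf,\ubf\rangle^2$, since the cross terms have mean zero, and $e^{a^2/4}=\E_g\,e^{ga/\sqrt2}$ for every real $a$. By Jensen's inequality, Tonelli's theorem and \eqref{eq:scalar}, in this order,
\begin{equation}
\label{eq:chain}
\E_S\,e^{\|\ubf\|_2^2/4}
\leq\E_S\E_{\sbf}\,e^{\langle\sbf,\ubf\rangle^2/4}
=\E_{\sbf}\E_g\E_S\,e^{g\langle\sbf,\ubf\rangle/\sqrt2}
\leq\E_g\,e^{g^2/4}.
\end{equation}
The last expectation is $(2\pi)^{-1/2}\int_\R e^{-z^2/4}\,dz=\sqrt2$.
\end{proof}

\subsection{The PAC-Bayes Step}

Consider the convex function $\Phi(\Mbf)=\frac14\sum_pm_p\|\Mbf_p\|_2^2$. For fixed $f$, the rows of $\Dev^f$ depend on disjoint sets of examples, so they are independent. Lemma~\ref{lem:row} therefore gives $\E_S\,e^{\Phi(\Dev^f)}\leq2^{Q/2}$. We average over $f\sim\Pfrak$ and apply Markov's inequality: with probability at least $1-\delta$ over $S$,
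\[
\E_{f\sim\Pfrak}\,e^{\Phi(\Dev^f)}\leq\frac{2^{Q/2}}{\delta}.
\]
This event does not involve the posterior. When it occurs, Jensen's inequality and the change of measure inequality (Lemma~\ref{lem:change}) give, for every $\Qfrak$,
\[
\Phi(\Dev^{\GQ})\leq\E_{f\sim\Qfrak}\Phi(\Dev^f)\leq\KL+\ln\frac{2^{Q/2}}{\delta}.
\]
This is Theorem~\ref{theo:main}.\qed

\subsection{Recovering the Original Constants}

Assume $m_->8Q$, so that $m_-/4>\sqrt2$. Since $\KL$ and $\ln(1/\delta)$ are nonnegative, multiplying them by $Q$ can only increase the bound of Corollary~\ref{cor:norm}. Hence, on the same event and for every $\Qfrak$,
\[
\|\Dev^{\GQ}\|^2\leq\frac{4Q}{m_-}\left[\KL+\ln\frac{\sqrt2}{\delta}\right]
\leq\frac{8Q}{m_--8Q}\left[\KL+\ln\frac{m_-}{4\delta}\right].
\]
This is Theorem~\ref{theo:known}.\qed

\section{Discussion and Future Work}
\label{sec:discussion}

Our proof shares the change of measure with the earlier ones. The difference lies in how the norm of a random matrix is controlled.

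The proof of \citet{Morvant12} calls on the matrix Hoeffding inequality, which \citet{Tropp12} derives from Lieb's concavity theorem. It also needs a dilation, and a conversion of tail bounds into exponential moments. The proof of \citet{Li26} is scalar, but on top of a scalar PAC-Bayes bound it needs an estimate of the size of a net, a comparison of the operator norm with its maximum over the net, and a union bound. One could also obtain Lemma~\ref{lem:row}, up to constants, by integrating a tail bound for Hilbert-space-valued sums. Such bounds follow from the work of \citet{Pinelis94} or from McDiarmid's inequality \citep[see][Sec.~4.2]{Rivasplata18}, and both rest on martingale arguments. In our proof, the whole passage from vectors to scalars is the first inequality of \eqref{eq:chain}, and the rest of the lemma is the computation one would do for a single real mean.

The argument is short because each example contributes at most one unit of mass to one row. Indeed, we only used that the $\vbf_i$ are independent with $\|\vbf_i\|_1\leq1$. Theorem~\ref{theo:main} thus holds, with the same proof, for classifiers that output a probability vector over $Y$, when $\I(f(\xbf)=q)$ is replaced by the probability given to $q$.

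The term of order $Q$ in Theorem~\ref{theo:main} is necessary. Take $\Fcal=\{f\}$, with $f(\xbf)$ uniform on $Y$ within each class. The divergence is then zero, and the left-hand side has expectation $(Q-1)^2/Q$. A bound $A+4\ln(1/\delta)$ valid for all $\delta$ makes this expectation at most $A+4$, so it requires $A\geq Q-6$. Our bound has $A=2Q\ln2$.

On the other hand, the bound does not improve when errors are rare. It would be interesting to see whether a variance-sensitive replacement for \eqref{eq:scalar} gives faster rates for accurate classifiers with an equally short proof.

\section{Conclusion}

We have proved the confusion matrix bound of \citet{Morvant12}, with its original constants, from Hoeffding's lemma and an average over random signs. The proof goes through Theorem~\ref{theo:main}, which controls a larger norm by a smaller quantity and does not need the hypothesis $m_->8Q$.

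\section*{Appendix}

We recall the two standard lemmas used above, with their usual proofs.

\begin{lemma}[\citealp{Hoeffding63}]
\label{lem:hoeffding}
If $Z$ is a random variable with values in $[-1,1]$, then $\E\,e^{t(Z-\E Z)}\leq e^{t^2/2}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
The function $\psi(t)=\ln\E\,e^{t(Z-\E Z)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{tZ}/\E\,e^{tZ}$, which is at most $1$ because $|Z|\leq1$. Taylor's formula gives $\psi(t)\leq t^2/2$.
\end{proof}

\begin{lemma}[Change of measure; \citealp{Donsker75}]
\label{lem:change}
For every bounded measurable $\phi:\Fcal\to\R$ and all distributions $\Pfrak,\Qfrak$ on $\Fcal$,
\[
\E_{f\sim\Qfrak}\,\phi(f)\leq\KL+\ln\E_{f\sim\Pfrak}\,e^{\phi(f)}.
\]
\end{lemma}
\begin{proof}
We may assume that the divergence is finite. With $r=d\Qfrak/d\Pfrak$, Jensen's inequality gives
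\[
\E_{\Qfrak}\,\phi-\KL=\E_{\Qfrak}\ln\frac{e^{\phi}}{r}\leq\ln\E_{\Qfrak}\frac{e^\phi}{r}\leq\ln\E_{\Pfrak}\,e^\phi.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams et~al.(2024)]{Adams24}
Adams, R., Shawe-Taylor, J., and Guedj, B. (2024). Controlling multiple errors simultaneously with a PAC-Bayes bound. In \emph{NeurIPS}. arXiv:2202.05560.

\bibitem[Alon et~al.(1999)]{AMS99}
Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences}, 58(1):137--147.

\bibitem[Donsker and Varadhan(1975)]{Donsker75}
Donsker, M.~D. and Varadhan, S.~R.~S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28(1):1--47.

\bibitem[Hellstr\"om and Durisi(2020)]{Hellstrom20}
Hellstr\"om, F. and Durisi, G. (2020). Generalization bounds via information density and conditional information density. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(3). arXiv:2005.08044.

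\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Hsu et~al.(2012)]{Hsu12}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17.

\bibitem[Jin et~al.(2025)]{Jin25}
Jin, G., Wu, S., Liu, J., Huang, T., and Mu, R. (2025). Enhancing robust fairness via confusional spectral regularization. In \emph{ICLR}. arXiv:2501.13273.

\bibitem[Li et~al.(2026)]{Li26}
Li, Z., Wang, B., Hu, J., Huang, X., and Dong, Y. (2026). FragileFlow: Spectral control of correct-but-fragile predictions for foundation model robustness. arXiv:2605.08896.

\bibitem[Machart and Ralaivola(2012)]{Machart12}
Machart, P. and Ralaivola, L. (2012). Confusion matrix stability bounds for multiclass classification. arXiv:1202.6221.

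\bibitem[Marcinkiewicz and Zygmund(1939)]{MZ39}
Marcinkiewicz, J. and Zygmund, A. (1939). Quelques in\'egalit\'es pour les op\'erations lin\'eaires. \emph{Fundamenta Mathematicae}, 32:115--121.

\bibitem[McAllester(1999)]{McAllester99}
McAllester, D.~A. (1999). Some PAC-Bayesian theorems. \emph{Machine Learning}, 37:355--363.

\bibitem[McAllester(2003)]{McAllester03}
McAllester, D.~A. (2003). Simplified PAC-Bayesian margin bounds. In \emph{COLT}.

\bibitem[Morvant et~al.(2012)]{Morvant12}
Morvant, E., Ko\c{c}o, S., and Ralaivola, L. (2012). PAC-Bayesian generalization bound on confusion matrix for multi-class classification. In \emph{ICML}. arXiv:1202.6228.

\bibitem[Pinelis(1994)]{Pinelis94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706.

\bibitem[Rivasplata et~al.(2018)]{Rivasplata18}
Rivasplata, O., Parrado-Hern\'andez, E., Shawe-Taylor, J., Sun, S., and Szepesv\'ari, C. (2018). PAC-Bayes bounds for stable algorithms with instance-dependent priors. In \emph{NeurIPS}. arXiv:1806.06827.

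\bibitem[Seeger(2002)]{Seeger02}
Seeger, M. (2002). PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{Journal of Machine Learning Research}, 3:233--269.

\bibitem[Tropp(2012)]{Tropp12}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434.

\bibitem[Wainwright(2019)]{Wainwright19}
Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Chapter~2. Cambridge University Press.

\bibitem[Zhu et~al.(2026)]{Zhu26}
Zhu, Z., Jin, G., Zhu, H., et~al. (2026). Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732.

\end{thebibliography}

\end{document}
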